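# Equivalence of Infinite Horizon Optimization Problems and Global Optimization Problems at the Critical Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic infinite horizon problems with $k$ decisions per period and discounted period costs of order $\beta^n$. For every $m$, we transform such a problem into the minimization over $[0,1]^m$ of a function of Hölder smoothness $\alpha=m\log_k(1/\beta)$, where $\alpha>1$ is allowed. We also give the reverse transformation at the same exponent. Both preserve the optimal value and the optimal solutions, and both use a bounded number of evaluations of the original data per period. For unconstrained strategies, no other exponent admits value-preserving transformations in both directions with subexponentially many deterministic evaluations per period. Under the same subexponential requirement, we determine the largest exponent obtainable from an arbitrary closed set of feasible strategies.

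**Key Words and Phrases** global optimization, infinite horizon optimization, Hölder classes, critical exponent, oracle reductions

## 1 Introduction

Our aim is to determine exactly which Hölder global optimization problems are equivalent to a given class of discounted infinite horizon problems.

Kiatsupaibul and Smith [5] transformed a problem with binary decisions and discounted period costs of order $\beta^n$ into a problem on $[0,1]$ with Hölder exponent $\min\{\log_3(1/\beta),1\}$. They also obtained a Lipschitz problem in any dimension $m\ge\log 3/\log(1/\beta)$. Kiatsupaibul, Smith and Zabinsky [6] developed the one-dimensional transformation further and based an algorithm on it. This approach encodes strategies as points and extends the cost from the set of code points. On the line, a better code yields any exponent $\alpha\le1$ strictly below $\log_2(1/\beta)$, as follows for instance from Balka and Keleti [2, Corollary 1.15].

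We obtain the exponent $m\log_2(1/\beta)$ itself, in every dimension and with no restriction to exponents at most one. In the range $\alpha\le1$ treated in [5], no choice of code and extension reaches this value (Proposition 3). Our construction instead alters the costs of strategies that a local comparison shows to be nonoptimal. We prove that the exponent is optimal among value-preserving transformations of subexponential evaluation cost, and that the reverse transformation loses nothing (Corollary 2). We also treat $k$ decisions and arbitrary closed feasible sets (Corollary 1).

Throughout, $I=[0,1]^m$ and $\|\cdot\|$ is the maximum norm. The letter $C$ denotes positive constants that depend only on $m$ and $\alpha$ and may change from line to line.

## 2 Mathematical Model

Fix $k\ge2$ and give $Z=\{0,\dots,k-1\}^{\mathbb N}$ the product topology. The feasible strategies form a nonempty closed set $S\subseteq Z$. Write $s|n$ for the prefix $(s_1,\dots,s_n)$ and $[v]$ for the set of strategies in $Z$ with prefix $v$. Let $S_n=\{s|n:s\in S\}$ and $N_n=|S_n|$.

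As in [5], the cost $c(s,n)$ of period $n$ depends only on $s|n$, is bounded in absolute value by $B(1+\gamma)^n$, and is discounted at a rate $r>\gamma>0$. Put $\beta=(1+\gamma)/(1+r)$; every $\beta\in(0,1)$ arises in this way. The data of a problem are then the discounted costs $d(s|n)=c(s,n)/(1+r)^n$, which are arbitrary subject to

$$|d(v)|\le B\beta^n,\qquad v\in S_n,\ n\ge1 .$$

For $v\in S_n$ let $c_n(v)=\sum_{i=1}^n d(v|i)$. The total cost $\tilde c(s)=\lim_n c_n(s|n)$ is continuous on $S$, and

$$|\tilde c(s)-c_n(s|n)|\le L\beta^n\quad(n\ge0),\qquad L=\frac{B}{1-\beta}.\tag{1}$$

**Program 1**
$$\min\ \tilde c(s)\qquad\text{s.t. } s\in S.$$

For $\alpha>0$ write $\alpha=p+\theta$, with $p\ge0$ an integer and $0<\theta\le1$. We write $\|f\|_\alpha\le M$ if the partial derivatives of $f$ of orders $0,\dots,p$ are continuous and bounded by $M$ on $I$, and

$$|\partial^af(y)-\partial^af(z)|\le M\|y-z\|^\theta,\qquad |a|=p,\ \ y,z\in I.$$

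Thus $\alpha=1$ is the Lipschitz case. For a fixed $M>0$, the second class consists of the following problems with $\|f\|_\alpha\le M$.

**Program 2**
$$\min\ f(y)\qquad\text{s.t. } y\in I.$$

The optimal values are denoted by $\tilde c_*$ and $f_*$, and the sets of optimal solutions by $S_*$ and $Y_*$.

A *transformation* assigns to each problem of one class a problem of the other class with the same optimal value. The bound $M$ or $B$ of the target class must not depend on the individual problem. One could always transform a problem by solving it first, so we must also measure the access that a transformation needs to the original data.

**Definition 1** *A transformation from Program 1 to Program 2 has width $(W_n)$ if there are a constant $A$ and a deterministic procedure with the following property. Given $y\in I$ and a horizon $T$, the procedure returns $f(y)$ to within $A\beta^T$, and for each $n$ it reads at most $W_n$ of the costs $d(v)$, $v\in S_n$.*

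*A transformation from Program 2 to Program 1 has width $(W_n)$ if a deterministic procedure, given $v\in S_n$, returns $d(v|1),\dots,d(v|n)$ after at most $W_1+\dots+W_n$ evaluations of $f$.*

*We take $W_n\ge1$. The width is subexponential if $n^{-1}\log W_n\to0$.*

Procedures may be adaptive, and they know $S$ and the parameters of the classes. Only evaluations are counted. For comparison, computing the total cost of one strategy requires one evaluation per period, so bounded width means an overhead of a constant factor.

## 3 Transformation from Global Optimization Problems to Infinite Horizon Optimization Problems

In [5], a strategy is read as a binary expansion and is charged the value of $f$ at the resulting point. This does not exploit smoothness beyond $\alpha=1$. We use lower bounds from local polynomials, a familiar device in the optimization of smooth functions (see e.g. Liu, Wang and Singh [7]), and we cap their increments. The first lemma is standard.

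**Lemma 1** *Each box $R\subseteq I$, with longest side $\ell$, contains a set $\Gamma_R$ of $(p+1)^m$ points whose function values determine a polynomial $\Pi_Rf$ such that*

$$\sup_R|\Pi_Rf|\le C_0\max_{\Gamma_R}|f|,\qquad \sup_R|f-\Pi_Rf|\le C_0\|f\|_\alpha\,\ell^\alpha .$$

*Here $C_0$ depends only on $m$ and $\alpha$.*

**Proof.** Fix a product grid in $I$ with $p+1$ nodes per coordinate. Carry it affinely to $R$, and let $\Pi_R$ be tensor product Lagrange interpolation. The first bound is invariant under the affine map. The Taylor polynomial $q$ of degree $p$ at a corner of $R$ satisfies $|f-q|\le C\|f\|_\alpha\ell^\alpha$ on $R$. Since $f-\Pi_Rf=(f-q)-\Pi_R(f-q)$, the second bound follows after enlarging $C_0$. ■

Assign a closed box $R(v)$ to each prefix, starting with $R(\emptyset)=I$. In period $n$, cut the current box into $k$ equal parts along the coordinate congruent to $n$ modulo $m$, and let $s_n$ choose a part. The boxes $R(s|n)$ shrink to a point $\xi(s)$, and $\xi$ maps $Z$ onto $I$.

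**Theorem 1** *Let $S=Z$, $\alpha\ge m\log_k(1/\beta)$ and $E=C_0k^\alpha M$. There is a transformation from Program 2 to Program 1, with $B=(M+3E)/\beta$ and width $W_n=2(p+1)^m$, such that*

$$S_*=\xi^{-1}(Y_*),\qquad \tilde c(s)\le f(\xi(s))\quad\text{for all } s.$$

*The evaluations that determine the first $T$ costs of a strategy $s$ also yield a point $y$ with $f(y)\le\tilde c(s)+2E\beta^T$.*

**Proof.** Let $v$ have length $n$. The longest side of $R(v)$ is at most $k^{1-n/m}$, so $|f-\Pi_{R(v)}f|\le E\beta^n$ on $R(v)$. Choose a minimizer $y_v$ of $\Pi_{R(v)}f$ over $R(v)$ and put $l(v)=\Pi_{R(v)}f(y_v)-E\beta^n$. Then

$$f(y_v)-2E\beta^n\le l(v)\le\min_{R(v)}f.\tag{2}$$

Set $b(\emptyset)=l(\emptyset)$. For $n\ge1$ and $v'=v|(n-1)$, set

$$b(v)=\min\big\{\max\{b(v'),l(v)\},\ b(v')+3E\beta^{n-1}\big\}.$$

Define $d(v)=b(v)$ if $n=1$, and $d(v)=b(v)-b(v')$ if $n\ge2$. In the first case $|d(v)|\le M+3E$ by (2). In the second, $0\le d(v)\le3E\beta^{n-1}$. Hence $|d(v)|\le B\beta^n$. The first $n$ costs of $s$ use only the nodes in $R(s|0),\dots,R(s|n)$, which gives the stated width.

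The sequence $b(s|n)$ is nondecreasing and converges to $\tilde c(s)$. By induction and (2),

$$b(s|n)\le\max_{i\le n}l(s|i)\le f(\xi(s)),$$

so $\tilde c(s)\le f(\xi(s))$.

Call period $n$ *capped* if $b(s|n)<l(s|n)$. In a capped period, $b$ increases by exactly $3E\beta^{n-1}$. If $n$ is the first capped period and $v=s|(n-1)$, then $b(v)\ge l(v)$, and

$$\tilde c(s)\ge l(v)+3E\beta^{n-1}\ge f(y_v)+E\beta^{n-1}>f_*.\tag{3}$$

If none of the first $T$ periods is capped, then

$$\tilde c(s)\ge l(s|T)\ge f(y_{s|T})-2E\beta^T.\tag{4}$$

Inequalities (3) and (4) provide the required point $y$.

If no period is ever capped, letting $T\to\infty$ in (4) gives $\tilde c(s)=f(\xi(s))$. Thus $\tilde c(s)\ge f_*$ for every $s$, with equality exactly when $\xi(s)\in Y_*$. Since $\xi$ is onto, the optimal values agree. ■

The condition on $\alpha$ cannot be relaxed. The proof is the classical hidden bump argument (see Novak [9]).

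**Proposition 1** *If $\alpha<m\log_k(1/\beta)$, no transformation from Program 2 to Program 1 has subexponential width.*

**Proof.** Apply a transformation to $f=0$. All costs of the first $n$ periods are found with at most $q_n=k^n(W_1+\dots+W_n)$ evaluations. Divide $I$ into more than $q_n$ equal cubes of side $h\ge q_n^{-1/m}/2$. The interior of one of them contains no evaluation point.

Rescaling a fixed smooth bump gives a function $f'$ that vanishes outside this interior and satisfies $\|f'\|_\alpha\le M$ and $\min f'=-Mh^\alpha/C$. The procedure cannot distinguish $f'$ from $f$. The two transformed problems therefore have the same costs through period $n$, and (1) gives $Mh^\alpha/C\le2L\beta^n$. Consequently

$$W_1+\dots+W_n\ge\kappa\,(\beta^{-m/\alpha}/k)^n$$

for some $\kappa>0$ independent of $n$. By hypothesis $\beta^{-m/\alpha}>k$. ■

## 4 Transformation from Infinite Horizon Optimization Problems to Global Optimization Problems

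We first place the strategies in $I$ so that no small cube receives too many prefixes. Strategies with very different costs may land extremely close together. We then construct a smooth function that retains the optimal solutions in spite of this.

A *cube of generation $j\ge0$* is one of the $2^{jm}$ closed dyadic subcubes of $I$ with side $h_j=2^{-j}$. Let $\nu$ be a nonatomic Borel probability measure on $Z$ such that

$$\nu_n=\min_{v\in S_n}\nu([v])>0\qquad\text{for all } n.$$

The uniform measure, with $\nu_n=k^{-n}$, is always an admissible choice.

**Lemma 2** *There is a continuous one-to-one map $x:Z\to I$ such that, for every cube $Q$ of generation $j$ and every $n$,*

$$\big|\{s|n: s\in S,\ x(s)\in Q\}\big|\le4^m\big(2+4h_j^m/\nu_n\big).$$

**Proof.** Order sequences lexicographically. The function $F(s)=\nu\{s':s'\le s\}$ is nondecreasing, and it is continuous because $\nu$ has no atoms. Hence

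$$t(s)=\frac14\Big(F(s)+\sum_{n\ge1}\frac{s_n}{(k+1)^n}\Big)$$

is a continuous, strictly increasing map from $Z$ into $[0,1/2)$. Its image is compact and totally disconnected, and therefore nowhere dense. By Baire's theorem there is $\tau\in(0,1/2)$ such that $t(Z)+\tau$ contains no dyadic rational. The sequence $\omega(s)$ of binary digits of $t(s)+\tau$ is then a continuous one-to-one function of $s$.

For a binary sequence $\omega$, put

$$G(\omega)=\sum_{l\ge1}\omega_l\big(2^{-l-1}+3^{-l}\big)\in[0,1].$$

The binary part of this sum is nondecreasing in $\omega$, and the ternary part is strictly increasing. Thus $G$ is continuous and one-to-one. Moreover, if $G(\omega)$ is confined to an interval of length $h_j$, then $\sum_l\omega_l2^{-l}$ is confined to an interval of length $2h_j$. This leaves at most four possibilities for $\omega|j$. With $\omega=\omega(s)$, define

$$x^i(s)=G(\omega_i,\omega_{m+i},\omega_{2m+i},\dots),\qquad i=1,\dots,m.\tag{5}$$

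The map $x$ is continuous and one-to-one.

The condition $x(s)\in Q$ leaves at most $4^m$ possibilities for the first $jm$ digits of $\omega(s)$. Each confines $t(s)$ to an interval of length $h_j^m$. Suppose the feasible strategies mapped by $t$ into one such interval have $q\ge2$ distinct prefixes of length $n$. Choose among them $s$ with the first prefix and $s'$ with the last. The cylinders of the other $q-2$ prefixes lie between $s$ and $s'$, so

$$(q-2)\nu_n\le F(s')-F(s)\le4\big(t(s')-t(s)\big)\le4h_j^m .$$

Summing over the intervals proves the bound. ■

For $k=2$ and uniform $\nu$, one may simply use $\omega=s$ in (5).

The next lemma is the main step. It turns approximate minima of a possibly discontinuous function over dyadic cubes into a smooth function with the same minimizers. It combines the elimination test of branch-and-bound [3], applied only between nearby cubes, with partitions of unity in the manner of Whitney [13].

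For a cube $Q$ of generation $j$, let $\lambda Q$ denote the *open* concentric cube in $\mathbb R^m$ with side $\lambda h_j$. A point lies in $3Q$ for at most $3^m$ cubes of a given generation, and in $7Q$ for at most $7^m$. If $P$ is the parent of $Q$, then $3Q\subseteq2P$ and $7Q\subseteq7P$. Put $e_j=Lh_j^\alpha$.

**Lemma 3** *Let $g:I\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with finite minimum $g_*$, and write $g(Q)=\min_Qg$. Suppose that each cube $Q$ of generation $j$ carries a value $u(Q)\in\mathbb R\cup\{+\infty\}$ with*

$$g(Q)+e_j\le u(Q)\le g(Q)+3e_j.\tag{6}$$

*From these values one can construct functions $f_0,f_1,\dots$ and $f$ with the following properties on $I$.*

1. *$\|f-u(I)\|_\alpha\le CL$, and $|f-f_j|\le Ce_j$.*
2. *The number $f_j(y)$ can be computed from the values $u(Q)$ with $Q$ of generation at most $j$ and $y\in7Q$. It is a convex combination of those that are finite and have $y\in3Q$.*
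3. *$0\le f(y)-g_*\le C\,(g(y)-g_*)$.*
4. *For each $y$ there is $z\in I$ with $g(z)\le f(y)$ and $\|y-z\|\le2\big((f(y)-g_*)/L\big)^{1/\alpha}$.*

*In particular, $f$ and $g$ have the same minimum and the same minimizers.*

**Proof.** *Live cubes.* Two cubes $Q,Q'$ of the same generation are *neighbors* if $3Q\cap3Q'\ne\emptyset$. Declare $I$ to be *live*. A cube $Q$ of generation $j\ge1$ is live if its parent is live and

$$u(Q)\le u(Q')+3e_j\qquad\text{for every neighbor } Q'.$$

Let $Q$ be live with parent $P$. Some child $Q'$ of $P$ has $g(Q')=g(P)$, and it is a neighbor of $Q$. Thus $g(P)\le u(Q)\le g(P)+6e_j$. By induction, live cubes have finite values. Together with (6) and the definition of a live cube, this gives

$$|u(Q)-u(P)|\le6e_{j-1},\qquad |u(Q)-u(Q')|\le3e_j\ \text{ for every live neighbor } Q'.\tag{7}$$

*Construction.* By translating and dilating one smooth function, choose $\varphi_Q:\mathbb R^m\to[0,1]$ equal to $1$ on $2Q$ and to $0$ outside $3Q$. Fix an order on each generation. For a live cube $Q$ of generation $j$, let

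$$\psi_Q=\varphi_Q\prod_{Q'<Q}(1-\varphi_{Q'}),\qquad \chi_j=\sum_Q\psi_Q=1-\prod_Q(1-\varphi_Q).$$

Here the sums and products run over the live cubes of generation $j$. The function $\psi_Q$ and all its derivatives vanish outside $3Q$. Because the sets $3Q$ have bounded overlap,

$$|\partial^a\psi_Q|+|\partial^a\chi_j|\le Ch_j^{-|a|},\qquad|a|\le p+1.$$

Let $U_j$ be the union of the sets $3Q$ over the live cubes of generation $j$. Since $3Q\subseteq2P$ for the parent $P$, we have $U_j\subseteq U_{j-1}$, and $\chi_{j-1}=1$ on $U_j$. Define on $\mathbb R^m$

$$f_0=u(I),\qquad f_j=(1-\chi_j)f_{j-1}+\sum_Q\psi_Q\,u(Q).\tag{8}$$

The value $f_j(y)$ involves only cubes with $y\in3Q$, and it is a convex combination of their finite values. The ancestors of such a cube have the same property, and each neighbor $Q'$ of such a cube has $y\in7Q'$. So the values listed in part 2 decide which of these cubes are live. This proves part 2.

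*Smoothness.* Fix $j\ge1$, a live cube $Q_0$ of generation $j$, and $y\in3Q_0$. Since $\chi_{j-1}=1$ on the open set $U_j$, near $y$ we have

$$f_{j-1}-u(Q_0)=\sum_P\psi_P\,\big(u(P)-u(Q_0)\big),$$

$$f_j-u(Q_0)=(1-\chi_j)\big(f_{j-1}-u(Q_0)\big)+\sum_Q\psi_Q\,\big(u(Q)-u(Q_0)\big).$$

Here $P$ and $Q$ run over the live cubes of generations $j-1$ and $j$. Every cube that contributes at $y$ is a neighbor of $Q_0$ or of its parent. By (7), its value is within $9e_{j-1}$ of $u(Q_0)$. The Leibniz rule gives

$$\big|\partial^a\big(f_i-u(Q_0)\big)(y)\big|\le CLh_j^{\alpha-|a|},\qquad i\in\{j-1,j\},\ \ |a|\le p+1.\tag{9}$$

Outside $U_j$, the difference $f_j-f_{j-1}$ vanishes with all its derivatives. Hence $|\partial^a(f_j-f_{j-1})|\le CLh_j^{\alpha-|a|}$ everywhere. Since $\alpha>p$, the sequence $f_j$ converges, with its derivatives up to order $p$, to a function $f$ satisfying

$$|\partial^a(f-f_j)|\le CLh_j^{\alpha-|a|},\qquad|a|\le p.\tag{10}$$

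Now let $|a|=p+1$. At a point $y$ we have $\partial^af_j(y)=\partial^af_i(y)$, where $i$ is the last index in $\{1,\dots,j\}$ with $y\in U_i$. If there is no such index, the derivative is zero. By (9) and $\theta\le1$,

$$|\partial^af_j(y)|\le CLh_j^{\theta-1}.\tag{11}$$

No sum over generations occurs in (11), which is why integer $\alpha$ needs no separate treatment.

For distinct $y,z\in I$, choose $j$ with $h_{j+1}<\|y-z\|\le h_j$. For $|a|=p$, (10) and (11) give

$$|\partial^af(y)-\partial^af(z)|\le CLh_j^\theta+CLh_j^{\theta-1}\|y-z\|\le CL\|y-z\|^\theta .$$

Together with (10), this proves part 1.

*Values.* Every $u(Q)$ exceeds $g_*$, so $f\ge g_*$ by part 2. Suppose that $\varepsilon=g(y)-g_*$ is finite, and let $j$ satisfy $j=0$ or $e_j\ge\varepsilon$. If $Q$ contains $y$ and has generation $i$ with $1\le i\le j$, then

$$u(Q)\le g_*+\varepsilon+3e_i\le g_*+4e_i\le u(Q')+3e_i$$

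for every $Q'$ of generation $i$. By induction, all such cubes are live. Take one of generation $j$. Then (6), (9) and (10) give $f(y)\le g_*+\varepsilon+Ce_j$; for $j=0$, use $f_0=u(I)$ in place of (9). If $\varepsilon=0$, let $j\to\infty$. Otherwise take the largest admissible $j$, for which $e_j<2^\alpha\varepsilon$. This proves part 3.

For part 4, suppose first that $y\in U_j$ for all $j$. Choose live cubes $Q_j$ of generation $j$ with $y\in3Q_j$, and minimizers $z_j$ of $g$ over $Q_j$. Then $z_j\to y$ and $g(z_j)\le u(Q_j)$, while $u(Q_j)\to f(y)$ by (9) and (10). Lower semicontinuity gives $g(y)\le f(y)$, so $z=y$ works.

Otherwise, since the sets $U_j$ decrease, $f(y)=f_j(y)$ for some $j$. By part 2 there is a cube $Q$, of some generation $i$, with $y\in3Q$ and $u(Q)\le f(y)$. Let $z$ minimize $g$ over $Q$. Then

$$g_*+e_i\le g(z)+e_i\le f(y),\qquad\|y-z\|\le2h_i .$$

Since $e_i=Lh_i^\alpha$, part 4 follows. ■

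**Theorem 2** *Let $S$, $\beta$, $m$ and $\alpha>0$ be arbitrary, and let $\nu$ and $x$ be as in Lemma 2. There is a transformation from Program 1 to Program 2 with $M=CB/(1-\beta)$ and width*

$$W_n=28^m\big(2+4\beta^{(n-1)m/\alpha}/\nu_n\big).\tag{12}$$

*It has the following properties.*

1. *$f_*=\tilde c_*$ and $Y_*=x(S_*)$.*
2. *$f(x(s))-f_*\le C(\tilde c(s)-\tilde c_*)$ for all $s\in S$. For each $y\in I$ there is $s\in S$ with $\tilde c(s)\le f(y)$ and $\|y-x(s)\|\le2((f(y)-f_*)/L)^{1/\alpha}$.*
3. *With horizon $T$, the procedure reads no cost beyond period $T$ and returns $f(y)$ to within $CL\beta^T$. It also returns a feasible prefix whose feasible continuations all cost at most $f(y)+CL\beta^T$.*

*In particular, if $\alpha\le m\log_k(1/\beta)$, the uniform measure gives width at most $28^m(2+4k)$ for every $S$.*

**Proof.** Set $g=\tilde c\circ x^{-1}$ on $x(S)$ and $g=+\infty$ elsewhere. Since $x$ is a homeomorphism of $S$ onto a compact set, $g$ is lower semicontinuous.

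Let $n(j)$ be the least $n\ge0$ with $\beta^n\le h_j^\alpha$. For $Q$ of generation $j$, define

$$u(Q)=2e_j+\min\big\{c_{n(j)}(s|n(j)):s\in S,\ x(s)\in Q\big\},\tag{13}$$

where the minimum of the empty set is $+\infty$. By (1), these values satisfy (6), and $u(I)=2L$. Lemma 3 gives a function $f$ with $\|f\|_\alpha\le CL$ that satisfies parts 1 and 2.

Given $y$ and $T$, take the largest $j$ with $h_j^\alpha\ge\beta^T$ and return $f_j(y)$. Then $n(j)\le T$, and the error is at most $Ce_j\le CL\beta^T$.

Among the values used there is one with $u(Q)\le f_j(y)$. Return a prefix that attains the minimum in (13) for this cube. By (1), each of its feasible continuations costs at most $u(Q)\le f(y)+CL\beta^T$. This proves part 3.

It remains to count the costs read in period $n$. Each has the form $d(s|n)$, where $s\in S$ and $x(s)\in Q$ for a cube $Q$ with $y\in7Q$ whose generation $i$ satisfies $n(i)\ge n$. Let $i_0$ be the least generation with $n(i_0)\ge n$. The cube $P$ of generation $i_0$ that contains $Q$ also contains $x(s)$, and $y\in7P$. There are at most $7^m$ such cubes $P$. Furthermore, $n(i_0)\ge n$ means that $h_{i_0}^\alpha<\beta^{n-1}$. Applying Lemma 2 to each $P$ gives (12). ■

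The next result bounds the width of every transformation, whatever its construction.

**Proposition 2** *For every transformation from Program 1 to Program 2 of width $(W_n)$, there is $\kappa>0$ such that*

$$W_n\ge\kappa N_n\beta^{nm/\alpha}\qquad\text{for all } n\ge1.$$

**Proof.** Choose an integer $\ell\ge1$ with $2C_0(A+M)\beta^\ell<B$, and put $T=n+\ell$. Divide $I$ into equal cubes of side $1/\lceil\beta^{-T/\alpha}\rceil$. Let $\Gamma$ be the union of their node sets from Lemma 1, so that $|\Gamma|\le C\beta^{-Tm/\alpha}$.

Run the procedure with horizon $T$ at every point of $\Gamma$ for the problem $d=0$, whose transform we call $f$. Suppose that $|\Gamma|W_n<N_n$. Then some cost $d(v)$ with $v\in S_n$ is never read. Change this cost to $-B\beta^n$, and let $f'$ be the transform of the new problem.

All the runs are unchanged, so $|f-f'|\le2A\beta^T$ on $\Gamma$. Lemma 1, applied to $f-f'$ on each cube, gives

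$$\sup_I|f-f'|\le2C_0(A+M)\beta^T<B\beta^n .$$

But the minima of $f$ and $f'$ differ by $B\beta^n$. Hence $W_n\ge N_n/|\Gamma|$. ■

Define the entropy of $S$ and its critical exponent by

$$\eta=\limsup_{n\to\infty}\frac{\log N_n}{n},\qquad\alpha_*=\frac{m\log(1/\beta)}{\eta},$$

with $\alpha_*=\infty$ when $\eta=0$. Call $S$ an *irreducible finite-state set* if it consists of the label sequences of the infinite paths from a given vertex of a finite strongly connected directed graph. The edges leaving any one vertex must have distinct labels. The set $Z$ is an example.

**Corollary 1** *The following hold for transformations from Program 1 to Program 2.*

1. *For every $S$, a transformation of subexponential width exists if and only if $\alpha\le\alpha_*$. If $\alpha<\alpha_*$, the width can be bounded.*
2. *For every $S$, a transformation of polynomially bounded width exists if and only if $N_n\beta^{nm/\alpha}$ is polynomially bounded.*
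3. *For an irreducible finite-state set with $\eta>0$, a transformation of bounded width exists if and only if $\alpha\le\alpha_*$.*

*In each case of existence, the transformation can be taken to have properties 1–3 of Theorem 2.*

**Proof.** All the necessity statements follow from Proposition 2.

Let $\mu_n$ be the uniform measure on $Z$ conditioned on $\bigcup_{v\in S_n}[v]$, and put $\nu=\sum_{n\ge1}\mu_n/(n(n+1))$. This probability measure is nonatomic, and $\nu_n\ge1/(n(n+1)N_n)$. By (12),

$$W_n\le28^m\big(2+4n(n+1)N_n\beta^{(n-1)m/\alpha}\big).\tag{14}$$

Since $\alpha\le\alpha_*$ is equivalent to $\beta^{m/\alpha}\le e^{-\eta}$, and likewise for strict inequality, parts 1 and 2 follow.

For part 3 we use the Markov measure of Parry [10]. The adjacency matrix has Perron eigenvalue $\lambda=e^\eta>1$ and a positive right eigenvector $w$. For $v\in S_n$, set

$$\nu([v])=\lambda^{-n}\,\frac{w(\text{last vertex of } v)}{w(\text{initial vertex})},$$

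and give infeasible cylinders measure zero. The eigenvector equation makes this a probability measure. It is nonatomic, and $\lambda^n\nu_n$ is bounded away from zero. Thus (12) is bounded when $\beta^{m/\alpha}\le1/\lambda$. ■

Theorems 1 and 2 and Propositions 1 and 2 together give the equivalence.

**Corollary 2** *Let $S=Z$. Transformations of subexponential width between Program 1 and Program 2 exist in both directions if and only if*

$$\alpha=m\log_k(1/\beta).$$

*At this exponent, both can be chosen with bounded width and so that the optimal solutions of the transformed problem map onto those of the original problem.*

**Example 1** *Take binary buy-keep decisions and $\beta=0.9$. The results of [5] give the exponent $0.096$ on the line and a Lipschitz problem in dimension $11$. Theorem 2 gives the exponent $0.152$ and dimension $7$. If two consecutive keep decisions are forbidden, then $\eta=\log((1+\sqrt5)/2)$, and Corollary 1 gives the exponent $0.219$ and dimension $5$. The exponents are rounded. For both feasible sets, our exponent and our dimension are optimal among transformations of subexponential width.*

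## 5 Discussion

The objective in [5] satisfies $f(x(s))=\tilde c(s)$ for every feasible strategy, whereas ours is guaranteed to do so only for optimal strategies. This departure is necessary. The one-dimensional obstruction appears in [2, Remark 3.5], and the volume argument below is akin to that of Bădoiu, Chuzhoy, Indyk and Sidiropoulos [1].

**Proposition 3** *Let $\alpha\le1$. Suppose there are a map $x:S\to I$ and a constant $M$ such that every instance of Program 1 has a function $f$ with $\|f\|_\alpha\le M$ and $f\circ x=\tilde c$. Then*

$$\sum_nN_n\beta^{nm/\alpha}<\infty .$$

*In particular, if $S=Z$, then $\alpha<m\log_k(1/\beta)$.*

**Proof.** Put $\rho=\beta^{1/\alpha}$ and $\delta=(B/M)^{1/\alpha}$. If $s|n\ne s'|n$, the instance whose only nonzero cost is $d(s|n)=B\beta^n$ shows that $\|x(s)-x(s')\|\ge\delta\rho^n$. For $v\in S_n$, $n\ge1$, let $X_v=x([v]\cap S)$ and

$$H_v=\{y\in\mathbb R^m:\ \delta\rho^{n+1}/2\le\operatorname{dist}(y,X_v)<\delta\rho^n/2\}.$$

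These sets are pairwise disjoint. Indeed, let $w\ne v$ be at least as long as $v$. If $w$ does not extend $v$, then $X_w$ and $X_v$ are at least $\delta\rho^n$ apart. If $w$ extends $v$, every point of $H_w$ is at distance less than $\delta\rho^{n+1}/2$ from $X_v$.

Each $H_v$ contains an open cube of side $\delta\rho^n(1-\rho)/2$, centered at a point whose distance from $X_v$ is $\delta\rho^n(1+\rho)/4$. All the sets $H_v$ lie in one bounded region. Summing their volumes proves the claim. ■

The worst-case evaluation counts $\varepsilon^{-m/\alpha}$ for Program 2 (see [9]) and $\varepsilon^{-\log k/\log(1/\beta)}$ for Program 1 with $S=Z$ (see Hren and Munos [4]) are known. Munos [8] treats planning and optimization by a common family of algorithms. The two counts coincide at the exponent of Corollary 2. Our results show that this coincidence comes from transformations of the individual problems. Composing the transformations also relates different classes of global optimization problems to each other.

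**Corollary 3** *Suppose that $\alpha/m=\alpha'/m'$. To each $f$ on $[0,1]^m$ with $\|f\|_\alpha\le1$ one can assign a function $f'$ on $[0,1]^{m'}$ with the same minimum and with $\|f'\|_{\alpha'}=O(1)$. Given $y'$ and $0<\varepsilon<1/2$, a total of $O(\log(1/\varepsilon))$ evaluations of $f$ yields $f'(y')$ to within $\varepsilon$, together with a point $y$ such that $f(y)\le f'(y')+\varepsilon$. The constants depend only on $m,\alpha,m',\alpha'$.*

**Proof.** Take $k=2$ and $\beta=2^{-\alpha/m}$. Apply Theorem 1, and then Theorem 2 with $m'$, $\alpha'$ and the uniform measure.

With horizon $T$, the second procedure reads the costs of $O(T)$ prefixes, and this set of prefixes is closed under truncation. It therefore needs only $O(T)$ boxes from Theorem 1, and hence $O(T)$ evaluations of $f$. Extend the returned prefix arbitrarily to a strategy $s$. The last assertion of Theorem 1 gives, with $O(T)$ further evaluations, a point $y$ such that

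$$f(y)\le\tilde c(s)+O(\beta^T)\le f'(y')+O(\beta^T).$$

A horizon $T=O(\log(1/\varepsilon))$ suffices. ■

For example, a problem of smoothness $m$ on the $m$-dimensional cube becomes a univariate Lipschitz problem, the setting of Shubert [11]. The usual composition with a space-filling curve (see Strongin and Sergeyev [12]) guarantees only the exponent $1/m$, however smooth $f$ may be.

Two limitations remain. We have counted evaluations of the data, and have not estimated the arithmetic needed to construct the code or to minimize the local polynomials. Also, for an arbitrary closed $S$, the upper bound (14) on the width and the lower bound of Proposition 2 can differ by a factor of order $n^2$. We have not characterized all feasible sets for which bounded width is possible exactly at $\alpha_*$.

## References

[1] Mihai Bădoiu, Julia Chuzhoy, Piotr Indyk, and Anastasios Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. In *Proceedings of the 22nd Annual Symposium on Computational Geometry*, 2006.

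[2] Richárd Balka and Tamás Keleti. Lipschitz images and dimensions. arXiv:2308.02639, 2023.

[3] Reiner Horst and Hoang Tuy. *Global Optimization: Deterministic Approaches*. Springer-Verlag, Berlin, 1996.

[4] Jean-François Hren and Rémi Munos. Optimistic planning of deterministic systems. In *European Workshop on Reinforcement Learning*, 2008.

[5] Seksan Kiatsupaibul and Robert L. Smith. Equivalence of infinite horizon optimization problems and global optimization problems. Manuscript, University of Michigan, 2002.

[6] Seksan Kiatsupaibul, Robert L. Smith, and Zelda B. Zabinsky. Solving infinite horizon optimization problems through analysis of a one-dimensional global optimization problem. *Journal of Global Optimization*, 2016. doi:10.1007/s10898-016-0423-7.

[7] Yusha Liu, Yining Wang, and Aarti Singh. Smooth bandit optimization: generalization to Hölder space. arXiv:2012.06076, 2020.

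[8] Rémi Munos. From bandits to Monte-Carlo tree search: the optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 7:1–129, 2014.

[9] Erich Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer-Verlag, Berlin, 1988.

[10] William Parry. Intrinsic Markov chains. *Transactions of the American Mathematical Society*, 112:55–66, 1964.

[11] Bruno O. Shubert. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis*, 9:379–388, 1972.

[12] Roman G. Strongin and Yaroslav D. Sergeyev. *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*. Kluwer, Dordrecht, 2000.

[13] Hassler Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89, 1934.
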